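\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\fker}{f^{\mathrm{ker}}}
\newcommand{\ecrit}{\eta_{\mathrm{crit}}}
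\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\inter}{int}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1}\ }

\title{Data Order Controls the Predictions of Stochastic Gradient Descent Above the Catapult Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A phase transition is proved for the influence of data order on the function learned by stochastic gradient descent, for a shallow nonlinear network of width $n$ in the NTK scaling. Below the single-sample catapult threshold, every order leads to the kernel regression predictor. Above it, whenever some order can damp the residual, the order is a universal control. For generic learning rates, any number of generic test inputs and any desired predictions on them, a choice of the first $O(\log n)$ samples makes the network converge to zero training loss with those predictions, up to a vanishing error. Two training points suffice, and the tangent kernel stays asymptotically constant. In the deflationary regime, every such outcome is therefore polynomially likely under ordinary random sampling. The probability of missing the kernel predictor is shown to be $n^{-\vartheta/3+o(1)}$, where $\vartheta$ is the Cram\'er exponent, whereas a macroscopic change of the kernel has probability at most $n^{-\vartheta/2+o(1)}$.
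\end{abstract}

\section{Introduction}

An over-parametrised network can fit its training data in many ways, and the optimiser decides which of them is used for prediction. For wide networks in the neural tangent kernel (NTK) scaling and small learning rates, this choice is well understood. The tangent kernel hardly moves, and training returns the kernel regression predictor \cite{JGH,Lee,COB}. At larger learning rates the loss develops spikes, caused by updates which overshoot. This catapult mechanism \cite{Lew,ZhuQ} has been linked empirically to the generalisation of stochastic gradient descent (SGD) \cite{ZhuC}.

Gess and Heydecker \cite{GH} recently gave a rigorous account of such spikes in a univariate model. They showed that spikes become possible as soon as the learning rate is supercritical for a single sample. Even when the residual typically decays, a spike which reduces the curvature has only polynomially small probability, and a mild change of curriculum can force one. In their linear model, however, all minimisers represent the same function. This leaves open the question which motivates the study of spikes:
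\[
\text{\emph{Which functions can spikes make SGD learn, and at what cost?}}
\]
We show that, on generic finite test sets, there is no restriction at all, and that the cost is logarithmic in the width.

\subsection{Contribution}

We consider two-layer networks with both layers trained and an activation such as $\tanh$, the logistic function, softplus or SiLU. The data, labels, initialisation and learning rate are fixed, and only the sequence of samples varies.
\begin{enumerate}
\item Below the single-sample threshold, all curricula learn the same function (Theorem \ref{thm:rigid}).
\item Above it, if the residual can be damped, a curriculum of length $O(\log n)$ produces arbitrary predictions on any number of generic test inputs (Theorem \ref{thm:main}). This is our main result. The kernel moves by only $n^{-c}$, so an asymptotically constant kernel does not determine the predictor.
\item In the deflationary regime, independent sampling produces each of these outcomes with polynomial probability. The exact exponent for departing from the kernel predictor is $\vartheta/3$ (Theorem \ref{thm:ldp}). Such departures are typically caused by spikes which are much too small to change the curvature.
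\end{enumerate}

\subsection{The Model \& Main Results}

Fix data $(x_i,y_i)\in\RR^d\times\RR$, $1\le i\le m$. The network is
\[
f(\Theta;x)=\frac1{\sqrt n}\sum_{\nu=1}^n\psi_x(u_\nu),\qquad \psi_x(u):=a\,\sigma(w\cdot x),\qquad u=(a,w)\in\RR^{1+d},
\]
with $\Theta=(u_\nu)_{\nu\le n}$. A \emph{curriculum} is a sequence of indices $i(1),i(2),\dots$, and a finite sequence is a \emph{word}. We write $f_t=f(\Theta(t);\cdot)$ and $r_i(t)=f_t(x_i)-y_i$. SGD for the quadratic loss with batch size one is
\begin{equation}\tag{SGD}
\Theta(t+1)=\Theta(t)-\eta\, r_{i(t+1)}(t)\,\nabla_\Theta f(\Theta(t);x_{i(t+1)}).
\end{equation}
We say that SGD \emph{interpolates} if $\Theta(t)$ converges and $r(t)\to0$, and then write $f_\infty$ for the limiting function. Let $\langle\cdot\rangle$ denote the standard Gaussian expectation. The empirical and limiting kernels are
\[
K_t(x,x')=\nabla_\Theta f_t(x)\cdot\nabla_\Theta f_t(x'),\qquad K(x,x')=\langle\nabla\psi_x\cdot\nabla\psi_{x'}\rangle .
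\]
We also write $K$ for the matrix $(K(x_i,x_j))_{ij}$, and put $\bk(x)=(K(x,x_i))_{i}$. The kernel predictor is
\[
\fker(x):=f_0(x)-\bk(x)\cdot K^{-1}r(0).
\]

\begin{assumption}\label{ass}
The following hold throughout.
\begin{enumerate}
\item The function $\sigma$ is smooth, and $\sigma^{(j)}$ is bounded for each $j\ge1$. The functions $\sigma^{(j)}(z)$ and $z\sigma^{(j)}(z)$, $j\ge0$, are linearly independent.
\item We have $d\ge3$. The matrix $K$ is positive definite and has no zero entry. Some two inputs $x_p,x_q$ are neither parallel nor orthogonal.
\item The initial neurons are independent standard Gaussian vectors.
\end{enumerate}
\end{assumption}

Label the data so that $K_{11}=\max_iK_{ii}$, and put
\[
\ecrit:=\frac2{K_{11}},\qquad A_i:=I-\eta\, e_ie_i^{\top}K,\qquad \beta_i:=1-\eta K_{ii}=\det A_i .
\]
In the linearised dynamics, drawing sample $i$ multiplies $\alpha(t):=K^{-1}r(t)$ by $A_i$. For a word $\bi=i_1\dots i_j$ we write $A_\bi=A_{i_j}\cdots A_{i_1}$. Fix probabilities $p_i>0$, and let $\PP$ be the law under which the indices are drawn independently from $(p_i)$, with the initialisation held fixed.

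\begin{definition}
Let $\eta>\ecrit$, with $\eta K_{ii}\notin\{1,2\}$ for all $i$. We call $\eta$ \emph{recoverable} if $\|A_\omega\|<1$ for some word $\omega$. Following \cite{GH}, we call $\eta$ \emph{deflationary} if
\[
G:=\lim_{t\to\infty}t^{-1}\EE\log\|A_{i(t)}\cdots A_{i(1)}\|<0 .
\]
\end{definition}

Deflationary learning rates are recoverable. For such a rate, consider the convex function
\[
\Gamma(\theta):=\lim_{t\to\infty} t^{-1}\log\EE\|A_{i(t)}\cdots A_{i(1)}\|^\theta ,
\]
where the limit is an infimum by subadditivity. It vanishes at $0$, is negative for small $\theta>0$, and is at least $\log p_1+\theta\log|\beta_1|$. It therefore has a unique positive zero $\vartheta$, the matrix counterpart of the exponent in \cite{GH}.

We write $\|\cdot\|_R$ for the supremum over inputs of length at most $R$. Here $R$ is any sufficiently large fixed radius; in particular, the ball contains all training and test inputs.

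\begin{theorem}[Rigidity]\label{thm:rigid}
Let $0<\eta<\ecrit$. There is $C<\infty$ such that the following holds with probability tending to one over the initialisation. For every curriculum which uses each index infinitely often, SGD interpolates and $\|f_\infty-\fker\|_R\le n^{-1/2}\log^Cn$.
\end{theorem}

\begin{theorem}[Universality]\label{thm:main}
For every $N$ there is a finite set $E_N$ with the following property. For each recoverable $\eta\notin E_N$ and Lebesgue-almost every $(x'_1,\dots,x'_N)\in(\RR^d)^N$, there are $c,C>0$ such that, with probability tending to one over the initialisation, the following hold for all $y'\in\RR^N$ with $|y'|\le\log n$.
\begin{enumerate}[label=\alph*)]
\item There is a word of length at most $C\log n$ such that SGD, run on this word followed by repetitions of $\omega$, interpolates and satisfies
\begin{equation}\label{eq:outcome}
\max_{l\le N}|f_\infty(x_l')-y_l'|\le n^{-c},\qquad \sup_t\|K_t-K\|_R\le n^{-c},\qquad \sup_t|r(t)|^2\le n^{1-c}.
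\end{equation}
\item If $\eta$ is deflationary, then $\PP\big(\text{SGD interpolates and \eqref{eq:outcome} holds}\big)\ge n^{-C}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The cheapest deviation]\label{thm:ldp}
Let $\eta$ be deflationary and outside a certain finite set, and let $\delta>0$. With probability tending to one over the initialisation,
\begin{equation}\label{eq:ldp}
\PP\big(\text{SGD does not interpolate, or }\|f_\infty-\fker\|_R>\delta\big)=n^{-\vartheta/3+o(1)} .
\end{equation}
The same asymptotics hold for the smaller event that SGD interpolates, $\|f_\infty-\fker\|_R>\delta$ and $\sup_t\|K_t-K\|_R\le n^{-1/7}$. In contrast,
\begin{equation}\label{eq:ldpkernel}
\PP\big(\sup\nolimits_t\|K_t-K\|_R>\delta\big)\le n^{-\vartheta/2+o(1)}.
\end{equation}
\end{theorem}

\begin{remark}
The number $N$ is unrelated to $m$, and the test inputs need not lie in the span of the training inputs. Theorem \ref{thm:main} applies almost surely to test inputs sampled independently from a density. Some test sets must be excluded: a $\tanh$ network, for instance, is odd. Theorem \ref{thm:steer} below gives a version in the uniform norm.
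\end{remark}

We now describe the mechanism. Put $X_i:=\nabla\psi_{x_i}$ and $\eps:=n^{-1/2}$. Every neuron is moved by the same map,
\begin{equation}\label{eq:neuron}
u_\nu(t+1)=u_\nu(t)+s_tX_{i(t+1)}(u_\nu(t)),\qquad s_t:=-\eta\eps\, r_{i(t+1)}(t).
\end{equation}
The increments $s_te_{i(t+1)}$ trace out a path in $\RR^m$, and a spike in which the residual reaches size $M$ is approximately a loop of diameter $\rho=\eps M$. Expand $\eps f_t$ in the iterated integrals of this path. The first order is fixed by interpolation and produces $\fker$. The even orders vanish in the limit, by the symmetry $a\mapsto-a$. The third order changes $f$ by about $\sqrt n\rho^3=M^3/n$, which explains the exponent $\vartheta/3$. Order $k$ becomes visible when $\rho^k\gg\eps$, and the higher orders supply infinitely many independent functions.

\paragraph{Key Challenges of the Proof.}
We choose only the indices, while the step sizes $s_t$ are dictated by the residual, and we have no means of running a spike backwards. Moreover, when order $k$ is visible, the lower odd orders are polynomially too large and must be cancelled.

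Three ideas address this. First, the feedback in \eqref{eq:neuron} makes the network, to any order, a function of the signature of the path. This reduces the problem to a switched system on a nilpotent group. Second, the spikes generate a semigroup with interior, and a Thue--Morse arrangement of spikes and their mirror images gives an interior point with no odd part. Third, a finite list of words suffices to reduce the remaining error by a fixed factor, at any scale and in the presence of perturbations.

\subsection{Implications for Curriculum Learning}

The curriculum in Theorem \ref{thm:main} can be computed on-line without access to the weights. It uses the initial predictions and the residual of each sample drawn, and its internal state has a dimension independent of $n$.

In \cite{GH}, the cost of a random curriculum is its relative entropy with respect to $\PP$. Conditioning on an event $E$ costs $-\log\PP(E)$. By the data-processing inequality, any law giving $E$ probability $1-o(1)$ costs at least $-(1-o(1))\log\PP(E)-\log2$. In the deflationary regime, the least cost of moving SGD away from the kernel predictor is thus $(\vartheta/3+o(1))\log n$, and the cost of dictating its test predictions is of the same order.

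\paragraph{Organisation of the Paper.}
After examples and a review of the literature, Section \ref{sec:prelim} fixes notation. Section \ref{sec:normal} carries out the reduction to a nilpotent group, and Section \ref{sec:control} solves the reduced control problem. Section \ref{sec:steer} transfers the solution to the network, and Section \ref{sec:rich} completes the proof of Theorem \ref{thm:main}. Theorem \ref{thm:ldp} is proved in Section \ref{sec:ldp}, and Theorem \ref{thm:rigid} in Appendix \ref{app}.

\subsection{Examples of the Theorems}

\subsubsection{Activations}
A solution of a non-trivial linear differential equation with affine coefficients has at most one finite singular point. For $\tanh$, the logistic function, softplus and SiLU, the derivative is meromorphic with infinitely many poles. These activations therefore satisfy Assumption \ref{ass}.

\subsubsection{Sharpness of the threshold}
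Suppose that $K_{jj}<K_{11}$ for some $j$. In the norm $|\alpha|_K^2=\alpha\cdot K\alpha$,
\[
|A_i\alpha|_K^2=|\alpha|_K^2-\eta(2-\eta K_{ii})(K\alpha)_i^2 .
\]
At $\eta=\ecrit$ no step increases this norm. Since $K$ has no zero entry, each $\alpha\ne0$ has $(K\alpha)_j\neq0$ or $(KA_i\alpha)_j\ne0$ for some $i$. Two random steps therefore contract the mean square by a uniform factor, and this persists for nearby $\eta$. Hence a whole interval $(\ecrit,\eta_+)$ is deflationary, and Theorems \ref{thm:rigid} and \ref{thm:main} meet at $\ecrit$. Near $\ecrit$ we also have $\eta\sum_ip_iK_{ii}<2$, so full-batch descent is still below its own catapult threshold.

\subsubsection{Two datapoints}
Take $\sigma=\tanh$ and two inputs of different lengths which are neither parallel nor orthogonal. Then $K$ is positive definite, $K_{12}$ has the sign of $x_1\cdot x_2$, and $K_{11}\ne K_{22}$ because $K(x,x)$ increases strictly with $|x|$. For generic $\eta$ slightly above $\ecrit$, a binary string of length $O(\log n)$ thus sets the predictions at any fixed number of generic inputs.

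\subsection{Literature Review and Discussion}

\paragraph{\em Spikes and stability.}
The closest work is \cite{GH}. From it we take the single-sample threshold, the deflationary regime, the martingale approach to hitting probabilities and the entropic cost of a curriculum. Its exponent $\vartheta/2$ concerns changes of curvature, consistently with \eqref{eq:ldpkernel}. The exponent $\vartheta$ for matrix products goes back to Kesten \cite{Kes}. Chemnitz and Engel \cite{CE} show that the sign of a Lyapunov exponent determines whether a regular minimum lies in the support of the limit of SGD. There the initialisation has full support and may lie next to the minimum in question. Here a typical initialisation is fixed.

\paragraph{\em Data order.}
Shumailov et al.\ \cite{Shu} demonstrated experimentally that scheduling clean samples can implant backdoors; see also \cite{LeD} for experiments on the effect of order. Their backdoor method approximates a desired gradient by gradients of training batches. In our setting the training gradients span only $m$ directions, all of which are needed for interpolation, and Theorem \ref{thm:rigid} shows that no schedule has any effect below $\ecrit$. Lie brackets of gradient fields describe the leading effect of exchanging two training phases \cite{Ruk}, and they are used to find conservation laws of gradient flows \cite{MGP}. These works do not give controllability at a fixed learning rate, or a threshold for it.

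\paragraph{\em Beyond the linearised network.}
Higher Taylor terms of wide networks are studied in \cite{BL,HY}. At $\eta=0$ our coefficients $F_\bi$ are the normalised limiting kernels of the neural tangent hierarchy of \cite{HY}, and our expansion is a Chen--Fliess series. For $\eta>0$ they also absorb the discretisation.

\paragraph{\em Control theory.}
Nilpotent approximation, and the use of a symmetry to find an interior point without unwanted brackets, are ideas of Sussmann \cite{Sus}. We adapt them to a system with finitely many controls, in which even the dilations have to be produced by the dynamics. The covering in Proposition \ref{prop:cover} is in the spirit of blenders \cite{BD}. Appendix \ref{app} proves a perturbation-stable form of the path-length bound of G\"unt\"urk and Thao \cite{GT} for relaxed projections.

\paragraph{\em Scope.}
The dataset and test set are fixed as $n\to\infty$, and we do not estimate the constants. Curricula may repeat samples. Deep networks, ReLU activations and larger batches are not covered.

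\section{Preliminaries}\label{sec:prelim}

From now on $u_\nu$ denotes the initial neuron, and $\langle\phi\rangle_n:=n^{-1}\sum_\nu\phi(u_\nu)$. We work on the event that
\begin{equation}\label{eq:good}
\max_\nu|u_\nu|\le\log n,\qquad |r_1(0)|\ge\frac1{\log n},\qquad \|\langle\phi\rangle_n-\langle\phi\rangle\|_R\le\eps\log n .
\end{equation}
Here $\phi$ ranges over $\psi_x$, $\nabla\psi_x\cdot\nabla\psi_{x'}$ and the finitely many Taylor coefficients of $\psi_x\circ\Psi$ in Proposition \ref{prop:normal}. This event has probability tending to one. For the second condition this follows from the central limit theorem. For the third, each Sobolev norm in the inputs has second moment $O(1/n)$, and we apply the Sobolev embedding. In particular $\|f_0\|_R\le\log n$.

We always take $n$ large. We write $\tO(A)$ for a quantity bounded by $CA\log^Cn$. Constants do not depend on $n$, the time, the curriculum, the input in the ball of radius $R$, or the initialisation satisfying \eqref{eq:good}. The length of the path is $\Lambda_t:=\sum_{t'<t}|s_{t'}|$.

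\begin{lemma}[Linearisation]\label{lem:lin}
Fix $c>0$ and suppose that $\Lambda_{t+1}\le\Lambda\le n^{-c}$. Up to time $t+1$, all neurons have length at most $2\log n$ and the empirical kernel is within $\tO(\Lambda+\eps)$ of $K$. Moreover, with $i=i(t+1)$,
\[
f_{t+1}(x)-f_t(x)=-\eta\, r_i(t)\big(K(x,x_i)+\tO(\Lambda+\eps)\big),\qquad \alpha(t+1)=\big(A_i+\tO(\Lambda+\eps)\big)\alpha(t).
\]
\end{lemma}
\begin{proof}
Each derivative of $\psi_x$ is $O(1+|u|)$. By \eqref{eq:neuron} and Gr\"onwall's inequality, each neuron has moved by $O(\Lambda\log n)$. The claims follow from Taylor's theorem and \eqref{eq:good}.
\end{proof}

\begin{lemma}[Settling down]\label{lem:settle}
Fix $c>0$ and a history up to time $T$ with $\Lambda_T\le n^{-c}$.
\begin{enumerate}[label=\alph*)]
\item If $\eps|r(T)|\le n^{-c}$ and $\omega$ is repeated after time $T$, then $\sum_{t\ge T}|r(t)|\le C|r(T)|$.
\item If $\eta$ is deflationary, $0<\theta<\vartheta$ and $\eps M\le n^{-c}$, then, given the history,
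\[
\PP\Big(\sum_{t\ge T}|r(t)|>M\Big)\le C\big(|r(T)|/M\big)^\theta .
\]
\end{enumerate}
In a), and outside the event in b), SGD interpolates.
\end{lemma}
\begin{proof}
For b), choose $\ell$ and $\delta>0$ with $\EE(\|A_\bi\|+\delta)^\theta<1$ for a random word $\bi$ of length $\ell$. Cut the curriculum after $T$ into words of length $\ell$, and let $Z_j$ be the product of the factors $\|A_\bi\|+\delta$ over the first $j$ words. Up to and including the first time that the partial sum exceeds $M$, Lemma \ref{lem:lin} gives $|r(t)|\le C|r(T)|Z_{\lfloor(t-T)/\ell\rfloor}$. The variable $\sum_jZ_j$ has a finite moment of order $\theta$, by subadditivity if $\theta\le1$ and by Minkowski's inequality otherwise. Markov's inequality proves b). The same argument, with every word equal to $\omega$ and $M$ a large multiple of $|r(T)|$, proves a). Convergence of the parameters follows from \eqref{eq:neuron}.
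\end{proof}

\paragraph{Signatures.}
We recall some standard facts; see \cite{FV,Reu}. Fix $k\ge3$. In the tensor algebra over $\RR^m$ truncated above level $k$, let $\fg$ be the Lie algebra generated by $e_1,\dots,e_m$, and let $\sG=\exp\fg$. Every element of $\sG$ is a finite product of elements $\exp(se_i)$.

We write $g^\bi$ for the coefficient of the word $\bi$ in $g$, and $\pi(g)\in\RR^m$ for the first level. The dilation $\delta_c$ multiplies level $j$ by $c^j$, and is an automorphism for $c\ne0$. We put $\|g\|=\max_{1\le|\bi|\le k}|g^\bi|^{1/|\bi|}$. For $j\le k$, let $H_j$ be the space of polynomials $P$ on $\sG$ of weight $j$, meaning that $P\circ\delta_c=c^jP$. The coefficients $g^\bi$ with $|\bi|=j$ form a basis of $H_j$. The derivation
\[
D_iP(g):=\tfrac{d}{ds}\big|_{s=0}P(g\exp(se_i))
\]
deletes the last letter of a word if that letter is $i$, and gives zero otherwise. Hence
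\begin{equation}\label{eq:free}
P\mapsto(D_1P,\dots,D_mP)\quad\text{is a bijection }H_j\to (H_{j-1})^m,\qquad1\le j\le k .
\end{equation}

The \emph{signature} of the training run is
\[
g_t:=\exp(s_0e_{i(1)})\cdots\exp(s_{t-1}e_{i(t)}),\qquad \|g_t\|\le\Lambda_t .
\]
The linearised dynamics lift to the polynomial maps
\[
T_ig:=g\exp\big(-\eta(K\pi(g))_i\,e_i\big),\qquad T_\bi:=T_{i_j}\circ\dots\circ T_{i_1},
\]
which satisfy $\pi\circ T_i=A_i\pi$. They commute with dilations, and with left multiplication by the group of \emph{loops} $\sL:=\{g\in\sG:\pi(g)=0\}$. With $\ell_i(\alpha):=(K\alpha)_i/K_{ii}$, we have
\begin{equation}\label{eq:iterate}
T_i^jg=g\exp\big((\beta_i^j-1)\,\ell_i(\pi(g))\,e_i\big).
\end{equation}
If $\beta_i\notin\{0,\pm1\}$ and $\ell_i(\pi(g))\ne0$, these are infinitely many distinct points of the line $g\exp(\RR e_i)$.

\section{The Network as a Function of the Signature}\label{sec:normal}

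Euler steps with arbitrary step sizes are not determined by the signature, since two consecutive steps in one direction differ from a single longer step. For the step sizes chosen by SGD, the discrepancy can be absorbed. Let $\mathcal P$ be the space of smooth vector fields on $\RR^{1+d}$ all of whose derivatives grow at most polynomially.

\begin{proposition}[Normal form]\label{prop:normal}
Let $\eta\ge0$ with $\eta K_{ii}\notin\{1,2\}$ for all $i$. There is a unique map
\[
\Psi(g;u)=u+\sum_{1\le|\bi|\le k}g^\bi\, V_\bi(u),\qquad V_\bi\in\mathcal P,
\]
with the following property. Let $F(g;x)=\sum_{1\le|\bi|\le k}g^\bi F_\bi(x)$ be the Taylor polynomial, up to weight $k$, of $g\mapsto\langle\psi_x(\Psi(g;\cdot))\rangle$. Then, for every $i$ and $\|g\|\le1$,
\begin{equation}\label{eq:normal}
\int_0^1(D_i\Psi)\big(g\exp(-\tau\eta F(g;x_i)e_i);u\big)\,d\tau=X_i(\Psi(g;u))+O\big(\|g\|^k(1+|u|)^C\big).
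\end{equation}
The coefficients $F_\bi$ do not depend on $k$, and have the following properties.
\begin{enumerate}[label=\roman*)]
\item $F_i=K(\cdot,x_i)$ for a single letter, and $F_\bi=0$ if $|\bi|$ is even.
\item $F_\bi(x)$ is a finite sum of terms $c(\eta)\,Q(x)\,\langle\sigma^{(l)}(w\cdot x)\phi\rangle$. Here $c$ is rational and finite at every permitted $\eta$, $Q$ is a polynomial in the $x\cdot x_j$, and $\phi$ is a polynomially bounded function of $a$ and the $w\cdot x_j$. The index $j$ ranges over the letters of $\bi$, and $Q,\phi$ do not depend on $\eta$.
\item If $\eta=0$, then $F_{i_1\dots i_j}(x)=\langle X_{i_1}\cdots X_{i_j}\psi_x\rangle$, with the $X_i$ acting as derivations.
\end{enumerate}
\end{proposition}

\begin{proof}
We solve \eqref{eq:normal} one weight at a time.

\step{1. Recursion.}
Let $\Psi^{(j)}$ and $F^{(j)}$ be the parts of weight $j$. There is no term $F^{(0)}$, because $\langle\psi_x\rangle=0$, and $F^{(j)}$ is determined by $\Psi^{(1)},\dots,\Psi^{(j)}$. The left side of \eqref{eq:normal} equals
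\[
\sum_{l\ge0}\frac{(-\eta F(g;x_i))^l}{(l+1)!}\,D_i^{l+1}\Psi(g;u).
\]
By Taylor's theorem, \eqref{eq:normal} holds if and only if the terms of weight $j-1$ agree for $j=1,\dots,k$. The case $j=1$ gives $V_i=X_i$, so that $F^{(1)}(g;x)=\bk(x)\cdot\pi(g)$.

A product $F^{(j_1)}\cdots F^{(j_l)}D_i^{l+1}\Psi^{(j')}$ has weight $j'-1+\sum_b(j_b-1)$. For $j\ge2$ the equation therefore has the form
\begin{equation}\label{eq:recursion}
M_iD_i\Psi^{(j)}=\text{an expression in }\Psi^{(1)},\dots,\Psi^{(j-1)},
\end{equation}
where $M_i:H_{j-1}\to H_{j-1}$ is given by
\[
M_iP(g):=\int_0^1P\big(g\exp(-\tau\eta(K\pi(g))_ie_i)\big)\,d\tau .
\]

\step{2. Solvability.}
If $\eta=0$, then $M_i$ is the identity. Otherwise, suppose that $M_iP=0$, and choose $Q\in H_j$ with $D_iQ=P$. Then
\[
Q(T_ig)-Q(g)=-\eta(K\pi(g))_i\,M_iP(g)=0.
\]
By \eqref{eq:iterate}, the polynomial $Q$ is constant on $g\exp(\RR e_i)$ whenever $\ell_i(\pi(g))\neq0$. Thus $P=0$, and $M_i$ is invertible. By \eqref{eq:free}, the $m$ equations \eqref{eq:recursion} have exactly one solution $\Psi^{(j)}$, and it does not depend on $k$.

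\step{3. Properties.}
Let $J(a,w)=(-a,w)$, so that $\psi_x\circ J=-\psi_x$ and $X_i\circ J=-JX_i$. The map $J\Psi(\delta_{-1}g;Ju)$ has output polynomial $-F(\delta_{-1}g;x)$, and substitution shows that it also solves \eqref{eq:normal}. Uniqueness gives $F(\delta_{-1}g;x)=-F(g;x)$, which proves i).

The restriction of $\Psi$ to the subgroup generated by a set of letters solves the same problem for the corresponding subset of the data. The entries of $M_i^{-1}$ are rational in $\eta$. By induction in \eqref{eq:recursion}, $V_\bi$ is a combination, with coefficients rational in $\eta$, of fixed vector fields which depend only on $a$ and the $w\cdot x_j$, and whose $w$-components lie in the span of the $x_j$. Here $j$ ranges over the letters of $\bi$. Expanding $\psi_x\circ\Psi$ gives ii).

If $\eta=0$, then $D_i(\phi\circ\Psi)=(X_i\phi)\circ\Psi$ up to weight $k-1$, for every smooth $\phi$. The coefficient of $g^{i_1\dots i_j}$ is found by applying $D_{i_1}\cdots D_{i_j}$ and evaluating at the identity. This proves iii).
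\end{proof}

We extend $F(\cdot\,;x)$ linearly to the truncated tensor algebra, with $F(1;x)=0$. The next estimate depends only on the length of the path, so it is unaffected by the instability of the dynamics.

\begin{proposition}[Shadowing]\label{prop:shadow}
Let $\eta$ be as in Proposition \ref{prop:normal} and fix $c>0$. For any curriculum, if $\Lambda_t\le\Lambda\le n^{-c}$, then
\[
\eps f_t(x)=\eps f_0(x)+F(g_t;x)+\tO(\Lambda^{k+1}+\eps\Lambda).
\]
\end{proposition}
\begin{proof}
Let $d_t=\max_\nu|u_\nu(t)-\Psi(g_t;u_\nu)|$. Expanding $\psi_x\circ\Psi$ and applying \eqref{eq:good} to its non-constant coefficients gives
\begin{equation}\label{eq:withd}
\eps f_t(x)=\eps f_0(x)+F(g_t;x)+\tO(d_t+\Lambda^{k+1}+\eps\Lambda).
\end{equation}
Suppose that $\Lambda_{t+1}\le\Lambda$, and let $i=i(t+1)$. Since $r(0)=\tO(1)$, we have
\[
s_t=-\eta F(g_t;x_i)+\tO(\eps+d_t+\Lambda^{k+1}).
\]
Hence, by \eqref{eq:normal},
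\begin{align*}
\Psi(g_{t+1};u_\nu)-\Psi(g_t;u_\nu)&=s_t\int_0^1(D_i\Psi)(g_t\exp(\tau s_te_i);u_\nu)\,d\tau\\
&=s_t\Big(X_i(\Psi(g_t;u_\nu))+\tO(\eps+d_t+\Lambda^k)\Big).
\end{align*}
Comparison with \eqref{eq:neuron} yields $d_{t+1}\le d_t+|s_t|\,\tO(\eps+d_t+\Lambda^k)$. As $d_0=0$ and $\tO(\Lambda)=o(1)$, Gr\"onwall's inequality gives $d_t=\tO(\Lambda^{k+1}+\eps\Lambda)$. We conclude by \eqref{eq:withd}.
\end{proof}

\section{Controllability by Spikes}\label{sec:control}

In this section $\eta$ is recoverable, and the width plays no role. Define
\[
\Pi(g):=\lim_{j\to\infty}T_\omega^jg\in\sL .
\]
The limit exists because the step sizes decay geometrically. The coordinates of $T_\omega^jg$ are polynomials of weight at most $k$, so $\Pi$ is a polynomial map. It is the identity on $\sL$, and it commutes with dilations and with left multiplication by $\sL$.

For a word $\bi$, put
\[
\gamma_\bi:=\Pi(T_\bi\exp e_1).
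\]
This is the signature of a spike which grows along $e_1$, follows $\bi$, and is then damped. Let $S\subset\sL$ be the semigroup generated by all $\delta_c\gamma_\bi$ with $c\ne0$. We write $h\leadsto h'$ if $h'$ lies in the closure of $\{T_\bi h:\bi\text{ a word}\}$. By continuity, this relation is transitive.

\begin{lemma}[Spikes of any size and sign]\label{lem:reach}
If $\pi(h)\ne0$, then $h\leadsto\Pi(h)\,g\exp(ce_1)$ for all $g\in S\cup\{1\}$ and $c\ne0$.
\end{lemma}
\begin{proof}
Repeating the first sample changes the amplitude only by powers of $\beta_1<-1$. We must therefore control its class in the group $\mathbb T:=\RR^\times/\beta_1^{\mathbb Z}$, which is a circle.

\step{1. Density of amplitudes.}
For $\alpha\ne0$, let $Z(\alpha)\subset\mathbb T$ be the closure of the classes of the non-zero numbers $\ell_1(A_\bi\alpha)$. It is non-empty: if $\ell_1(\alpha)=0$ and $(K\alpha)_i\ne0$, then $\ell_1(A_i\alpha)\ne0$ because $K_{1i}\ne0$. Since $\beta_1^{-j}A_1^j\alpha'\to\ell_1(\alpha')e_1$ for every $\alpha'$, we have
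\[
Z(\alpha)Z(e_1)\subset Z(\alpha).
\]
In particular $Z(e_1)$ is a closed subsemigroup of the circle, and hence a subgroup.

Since $|\det A_\omega|<1$, some $i$ has $0<|\beta_i|<1$. The numbers
\[
\ell_1(A_i^je_1)=1+(\beta_i^j-1)\frac{K_{1i}^2}{K_{11}K_{ii}}
\]
are distinct and converge to a positive limit. So $Z(e_1)$ is infinite, and therefore equal to $\mathbb T$. It follows that $Z(\alpha)=\mathbb T$ for all $\alpha\ne0$.

\step{2. The case $g=1$.}
Fix $\delta>0$. By Step 1 and compactness of the unit sphere, there is a finite set of words with the following property. For every $\alpha\ne0$, some word $\bi$ in the set and some $J\in\mathbb Z$ satisfy $|\beta_1^J\ell_1(A_\bi\alpha)-c|\le\delta$. Here we use that rescaling $\alpha$ only rotates the circle.

Apply this to $\alpha=A_\omega^j\pi(h)$, which is non-zero and tends to zero as $j\to\infty$. Then $J>0$ for large $j$, and $T_\bi T_\omega^jh\to\Pi(h)$. By \eqref{eq:iterate}, $T_1^JT_\bi T_\omega^jh$ is within $O(\delta)+o(1)$ of $\Pi(h)\exp(ce_1)$.

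\step{3. Concatenation.}
By Step 2, $h\leadsto h':=\Pi(h)\,\delta_{c'}(T_\bi\exp e_1)$ for every $c'\ne0$ and every $\bi$. We have $\pi(h')\ne0$ and $\Pi(h')=\Pi(h)\,\delta_{c'}\gamma_\bi$. The lemma follows by induction on the number of factors of $g$.
\end{proof}

\begin{proposition}[A silent sequence of spikes]\label{prop:interior}
The interior of $S$ in $\sL$ contains an element $g_\star$ whose odd levels all vanish.
\end{proposition}
\begin{proof}
We first show that the spikes satisfy no polynomial relation.

\step{1. Zariski density.}
Let $Z$ be the Zariski closure in $\sG$ of $\{T_\bi\exp e_1\}$. It is invariant under each $T_i$. By \eqref{eq:iterate}, if $g\in Z$ and $\ell_i(\pi(g))\ne0$, then $g\exp(\RR e_i)\subset Z$. In particular $\exp(\RR e_1)\subset Z$.

Suppose that $g=\exp(s_0e_1)\exp(s_1e_{i_1})\cdots\exp(s_je_{i_j})$ lies in $Z$ for all values of the parameters. Since $K_{i1}\ne0$, we have $\ell_i(\pi(g))\ne0$ for a dense set of parameters. As $Z$ is closed, any further factor $\exp(se_i)$ may be appended. Hence $Z=\sG$. Since $\Pi:\sG\to\sL$ is polynomial and onto, the elements $\gamma_\bi$ are Zariski dense in $\sL$.

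\step{2. Interior.}
Consider a formal product $P=\delta_{c_1}\gamma_{\bi_1}\cdots\delta_{c_j}\gamma_{\bi_j}$. Let $W(P)$ be the image of its differential in $(c_1,\dots,c_j)$, right-translated to the Lie algebra $\mathfrak l$ of $\sL$. Then
\begin{equation}\label{eq:ranks}
W(PP')=W(P)+\Ad_PW(P').
\end{equation}
Let $W$ be the span of all the spaces $W(P')$, and choose $P$ with $\dim W(P)$ maximal. By \eqref{eq:ranks}, $\Ad_PW\subset W(P)\subset W$, so $W(P)=W$.

Equation \eqref{eq:ranks} also shows that $W$ is invariant under every $\Ad_{\gamma_\bi}$. By Step 1 it is invariant under $\sL$, and so it is an ideal of $\mathfrak l$. In the quotient $\sL/\exp W$, the curve $c\mapsto\delta_c\gamma_\bi$ has zero derivative on $(0,1]$ and tends to the identity as $c\to0$. Thus every $\gamma_\bi$ lies in the algebraic subgroup $\exp W$, and Step 1 gives $W=\mathfrak l$. The product $P$ is therefore a submersion at the chosen parameters, and $\inter S\neq\emptyset$.

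\step{3. Thue--Morse symmetrisation.}
The set $\inter S$ is a semigroup, and is invariant under $g\mapsto\bar g:=\delta_{-1}g$. Suppose that $g\in\inter S$ and that $z=\bar g-g$ has no terms of level at most $j$. Then $g'=g\bar g\in\inter S$, and
\[
\overline{g'}-g'=\bar gg-g\bar g=z(g-1)-(g-1)z
\]
has no terms of level at most $j+1$. After at most $k$ repetitions we obtain $g_\star=\bar g_\star$.
\end{proof}

The set $\Omega:=\{h\in\sG:\pi(h)\ne0,\ \Pi(h)^{-1}\in\inter S\}$ is open. Since $\Pi(g_\star^{-1}\exp(ce_1))^{-1}\to g_\star$ as $c\to0$, we may fix $\kappa>0$ such that
\begin{equation}\label{eq:B0}
B_0:=\Big\{g_\star^{-1}\exp(ce_1):\ \frac{\kappa}{2(1-\beta_1)}\le|c|\le3\kappa\Big\}\subset\Omega .
\end{equation}
Fix a compact neighbourhood $B\subset\Omega$ of $B_0$. A \emph{$\tau$-perturbed run} of a word is obtained by replacing each step $T_i$ with a step
\[
h\mapsto h\exp(se_i),\qquad |s+\eta(K\pi(h))_i|\le\tau .
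\]

\begin{proposition}[Robust reduction of scale]\label{prop:cover}
There are $\tau>0$ and a finite list of pairs $(\bi,c)$, with $c\in(0,\frac12]$, with the following property. For every $h\in B$ there is a pair in the list such that every $\tau$-perturbed run of $\bi$ from $h$ ends in $\delta_cB$.
\end{proposition}
\begin{proof}
Let $h\in B$. For small $c>0$, the element $g=\Pi(h)^{-1}\delta_c(g_\star^{-1})$ lies in $S$. Lemma \ref{lem:reach} gives
\[
h\leadsto\Pi(h)\,g\exp(c\kappa e_1)=\delta_c\big(g_\star^{-1}\exp(\kappa e_1)\big)\in\delta_c(\inter B).
\]
Hence $T_\bi h\in\delta_c(\inter B)$ for some word $\bi$. This persists under small changes of $h$ and of the steps, and we conclude by compactness of $B$.
\end{proof}

\section{Steering the Network}\label{sec:steer}

Define the space of functions
\[
\mathcal V_k:=\{F(\xi;\cdot):\ \xi\in\fg,\ F(\xi;x_i)=0\text{ for all }i\}.
\]
We show that any element of $\mathcal V_k$ can be added to the kernel predictor.

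\begin{theorem}\label{thm:steer}
Let $\eta$ be recoverable, $k\ge3$ and $\rho:=n^{-1/(2k+1)}$, and assume \eqref{eq:good}. Let $v=F(\xi;\cdot)\in\mathcal V_k$, where $\xi\in\fg$ and $|\xi|\le\log^2n$. Then there is a word of length $T\le C\log n$ for which
\[
\Lambda_T\le C\rho,\qquad\|f_T-\fker-v\|_R\le C\rho^{1/4}.
\]
\end{theorem}

\begin{proof}
Note that $\eps=\rho^{k+1/2}$.

\step{1. The target signature.}
Regard $\alpha(0)$ as an element of the first level, and put $\xi'=\xi-\alpha(0)$. Then $F(\xi';\cdot)=\fker+v-f_0$. Define
\[
g^\sharp:=(\delta_\rho g_\star)\exp(\eps\xi'),\qquad h_t:=(g^\sharp)^{-1}g_t .
\]
Since $\eps\rho^{-k}=\rho^{1/2}$, we have
\begin{equation}\label{eq:target}
\delta_{1/\rho}\,g^\sharp=g_\star+\tO(\rho^{1/2}).
\end{equation}
The element $g_\star$ has only even levels, and $F$ involves only odd levels. Hence $F(\delta_\rho g_\star;x)=0$, and
\[
F(g^\sharp;x)=\eps F(\xi';x)+\tO(\eps\rho).
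\]
Suppose that $\Lambda_t\le\rho\log n$, so that $\|h_t\|=\tO(\rho)$. Write $g_t=g^\sharp+g^\sharp(h_t-1)$ and use the linearity of $F$. Proposition \ref{prop:shadow} gives
\begin{equation}\label{eq:togo}
\eps\,(f_t-\fker-v)(x)=\bk(x)\cdot\pi(h_t)+\tO\big(\rho\|h_t\|+\eps\rho^{1/2}\big).
\end{equation}
The function $\fker+v$ interpolates the data. Drawing sample $i$ therefore gives
\begin{equation}\label{eq:feedback}
h_{t+1}=h_t\exp(s_te_i),\qquad s_t=-\eta(K\pi(h_t))_i+\tO\big(\rho\|h_t\|+\eps\rho^{1/2}\big).
\end{equation}
It remains to drive $h_t$ close to the identity.

\step{2. The first spike.}
Draw the first sample repeatedly. By \eqref{eq:good}, $\eta\eps/\log n\le|s_0|=\tO(\eps)$. By Lemma \ref{lem:lin}, $s_{t+1}=(\beta_1+o(1))s_t$ as long as the path has length $O(\rho)$. Stop at the first time $t_0$ at which the next such step $s$ would have $|s|\ge\kappa\rho$. Geometric growth gives $t_0=O(\log n)$, $\Lambda_{t_0}=O(\rho)$ and $|s|\le2|\beta_1|\kappa\rho$. Summing the recursion,
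\[
\sum_{t<t_0}s_t=\frac{s}{\beta_1-1}+o(\rho).
\]
Thus $\delta_{1/\rho}\,g_{t_0}=\exp(ce_1)$ with $c$ in the range of \eqref{eq:B0}. By \eqref{eq:target}, $h_{t_0}\in\delta_\rho B$.

\step{3. Descent through the scales.}
Suppose that $h_t\in\delta_bB$ for some $b\in[\eps\rho^{1/4},\rho]$. We run the word $\bi$ which Proposition \ref{prop:cover} assigns to $\delta_{1/b}h_t$.

Let $C_0$ bound the norms of the states, and the lengths of the paths, of all $\tau$-perturbed runs of the listed words from $B$. While the state has norm at most $C_0b$, the error in \eqref{eq:feedback} is $\tO(b\rho^{1/4})$, which is less than $\tau b$. By induction over the letters, the actual steps, divided by $b$, form a $\tau$-perturbed run. The word therefore ends in $\delta_{cb}B$ with $c\le\frac12$, and adds at most $C_0b$ to the length of the path.

Start from $b=\rho$, and repeat this until the scale falls below $\eps\rho^{1/4}$. The path has length $O(\rho)$ throughout, which justifies each use of \eqref{eq:feedback}. There are $O(\log n)$ rounds, each with a bounded number of steps. At the final time $T$ we have $\|h_T\|\le C_0\eps\rho^{1/4}$, and \eqref{eq:togo} completes the proof.
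\end{proof}

\section{Richness of the Reachable Functions}\label{sec:rich}

We now show that the spaces $\mathcal V_k$ are large.

\begin{proposition}\label{prop:rich}
For all but finitely many $\eta>0$, we have $\mathcal V_3\ne\{0\}$. Given $N$, let $k=2(N+m)+1$. For $\eta$ outside a finite set $E_N$ and almost every $(x_1',\dots,x_N')$, the evaluation map $\mathcal V_k\to\RR^N$ at these points is onto.
\end{proposition}

We first record an injectivity property of ridge functions.

\begin{lemma}\label{lem:ridge}
Let $P$ be a continuous, polynomially bounded function on $\RR^d$ with $\langle\sigma(w\cdot x)P(w)\rangle=0$ for all $x$. If $\fs\in\{\pm1\}$ and $\sigma(z)+\fs\sigma(-z)$ is not affine, then $P(w)+\fs P(-w)\equiv0$.
\end{lemma}
\begin{proof}
Evaluating and differentiating at $x=0$ shows that the hypothesis also holds for $\tilde\sigma(z)=\sigma(z)-\sigma(0)-\sigma'(0)z$. Put $\phi(z)=\tilde\sigma(z)+\fs\tilde\sigma(-z)$. Then $\phi\not\equiv0$, and $|\phi(z)|\le C\min(z,z^2)$ for $z>0$.

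Let $\mu$ be the marginal density of $(P(w)+\fs P(-w))e^{-|w|^2/2}$ in any direction. By parity, $\int_0^\infty\phi(tz)\mu(z)\,dz=0$ for all $t>0$. Integrating against $t^{-s-1}$ gives
\[
\Big(\int_0^\infty\phi(t)\,t^{-s-1}dt\Big)\Big(\int_0^\infty z^s\mu(z)\,dz\Big)=0,\qquad1<\operatorname{Re}s<2 .
\]
Both factors are analytic. By injectivity of the Mellin transform, the first is not identically zero, and so $\mu=0$. An integrable function whose one-dimensional marginals all vanish has zero Fourier transform.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rich}]
Let $\xi_j=\ad_{e_p}^je_q$, which has level $j+1$. In Steps 1 and 2 we prove that, at $\eta=0$, the functions
\begin{equation}\label{eq:family}
K(\cdot,x_1),\dots,K(\cdot,x_m),\quad F(\xi_2;\cdot),\ F(\xi_4;\cdot),\ F(\xi_6;\cdot),\ \dots
\end{equation}
are linearly independent.

\step{1. Leading terms.}
For $Y\in\mathcal P$, Gaussian integration by parts gives
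\[
\langle Y\psi_x\rangle=\langle\sigma(w\cdot x)P_Y(w)\rangle,\qquad P_Y(w):=\EE_a\big[a\,(u\cdot Y-\operatorname{div}Y)\big].
\]
The function $K(\cdot,x_i)$ corresponds to $Y=X_i$, for which $P_Y$ is a function of $w\cdot x_i$. By Proposition \ref{prop:normal} iii), $F(\xi_j;\cdot)$ corresponds to $Y_j=\ad_{X_p}^jX_q$.

Put $z_i=w\cdot x_i$, so that $X_i=(\sigma(z_i),a\sigma'(z_i)x_i)$. By induction on $j$,
\[
Y_j=a^{j+1}(x_p\cdot x_q)^j\sigma'(z_p)^j\,\sigma^{(j+1)}(z_q)\,(0,x_q)+\sum_{l\le j}\sigma^{(l)}(z_q)\,B_{jl}(a,z_p),
\]
where $B_{jl}$ takes values in $\RR\times\operatorname{span}(x_p,x_q)$.

Say that a function of $(z_p,z_q)$ has \emph{order $l$ and leading coefficient $b$} if it equals
\[
b(z_p)\,\sigma^{(l)}(z_q)+\sum_{l'<l}\big(b_{l'}(z_p)+z_q\tilde b_{l'}(z_p)\big)\sigma^{(l')}(z_q)+(\text{a polynomial in }z_q),
\]
with all coefficients smooth in $z_p$. The derivative $\partial_q$ in $z_q$ raises the order by one and preserves $b$. The derivative $\partial_p$ preserves the order and replaces $b$ by $b'$. If such a function vanishes identically, then $b\equiv0$: differentiate in $z_q$ to remove the polynomial, and use Assumption \ref{ass}.

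By the formula for $Y_j$, the function $P_{Y_j}$ has order $j+2$ and leading coefficient
\[
-\langle a^{j+2}\rangle\,(x_p\cdot x_q)^j\,|x_q|^2\,\sigma'(z_p)^j .
\]
The constant in front is non-zero when $j$ is even.

\step{2. Independence at $\eta=0$.}
Suppose that there is a linear relation in \eqref{eq:family}. Since $K$ is invertible, it involves some $F(\xi_j;\cdot)$. Take $j$ maximal, and let $P$ be the corresponding combination of the $P_{Y_{j'}}$. There are two cases.

If neither of $\sigma(z)\pm\sigma(-z)$ is affine, put $\hat P=P$. Its leading coefficient $b$ is a non-zero multiple of $(\sigma')^j$.

Otherwise $\sigma(-z)=\fs\sigma(z)+(\text{affine})$ for one sign $\fs$, and $\sigma(z)+\fs\sigma(-z)$ is not affine. Put $\hat P(w)=P(w)+\fs P(-w)$. This function has order $j+2$, and its leading coefficient $b$ is a non-zero multiple of
\[
\sigma'(z)^j+\sigma'(-z)^j=\sigma'(z)^j+(\mathrm{const}-\fs\sigma'(z))^j .
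\]

In both cases $b$ is a polynomial of degree $j$ in the non-constant continuous function $\sigma'$, so $b$ is not constant. In both cases, Lemma \ref{lem:ridge} shows that $\hat P$ is a sum of smooth functions of the single variables $w\cdot x_i$. On the plane $\operatorname{span}(x_p,x_q)$, each summand is annihilated by $\partial_p$ or by an operator $\partial_q-c\,\partial_p$. Applying $\partial_p$ once, followed by all of the latter operators, gives a vanishing function with leading coefficient $b'$. Hence $b'\equiv0$, a contradiction.

\step{3. Generic learning rates and test sets.}
For any finite subfamily of \eqref{eq:family}, choose evaluation points at which its determinant is non-zero for $\eta=0$. By Proposition \ref{prop:normal} ii), this determinant is rational in $\eta$. The subfamily is therefore independent for all but finitely many $\eta$. Subtracting a suitable combination of the $K(\cdot,x_i)$ from $F(\xi_2;\cdot)$ now gives a non-zero element of $\mathcal V_3$.

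Likewise, for $\eta$ outside a finite set $E_N$, the functions $F(\xi_j;\cdot)$ with $j=2,4,\dots,2(N+m)$ are independent. Their span contains $N$ independent functions $v_1,\dots,v_N$ which vanish at the training inputs, and so belong to $\mathcal V_k$. The continuous function $\det(v_j(x_l'))_{jl}$ is not identically zero.

The expectations in Proposition \ref{prop:normal} ii) which define the $v_j$ are integrals of fixed, polynomially bounded functions against a Gaussian law. Its covariance is the Gram matrix of $(x,x_p,x_q)$. Hence the $v_j$ are real-analytic off the plane $\operatorname{span}(x_p,x_q)$. If $d\ge4$, the complement of this plane is connected. If $d=3$, its two components are exchanged by a reflection which preserves each $v_j$. In either case the determinant is non-zero almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $k$ and $E_N$ from Proposition \ref{prop:rich}. There is $v=F(\xi;\cdot)\in\mathcal V_k$ with $|\xi|\le C\log n$ and $v(x_l')=y_l'-\fker(x_l')$ for all $l$. Run the word from Theorem \ref{thm:steer}, after which $|r(T)|\le C\rho^{1/4}$.

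If we then repeat $\omega$, Lemma \ref{lem:settle} a) gives $\sum_{t\ge T}|r(t)|\le\rho^{1/8}$. Thus SGD interpolates and $\Lambda_\infty\le C\rho$. By Lemma \ref{lem:lin},
\[
\|f_\infty-f_T\|_R\le C\rho^{1/8},\qquad\sup_t\|K_t-K\|_R=\tO(\rho),\qquad\sup_t|r(t)|\le C\rho\sqrt n .
\]
This proves a).

Under $\PP$, the same word occurs at the start with probability at least $(\min_ip_i)^{C\log n}$. Given this, Lemma \ref{lem:settle} b) shows that $\sum_{t\ge T}|r(t)|\le\rho^{1/8}$ with probability tending to one. This proves b).
\end{proof}

\section{The Cheapest Deviation in the Deflationary Regime}\label{sec:ldp}

In this section $k=3$. Define the linear functional
\[
\chi_x(g):=F(g;x)-\bk(x)\cdot K^{-1}\big(F(g;x_i)\big)_{i},
\]
which depends only on the third level of $g$. If SGD interpolates and $\Lambda_\infty\le\Lambda\le n^{-c}$, then Proposition \ref{prop:shadow} gives
\begin{equation}\label{eq:cubic}
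f_\infty(x)-\fker(x)=\sqrt n\,\chi_x(g_\infty)+\tO(\sqrt n\Lambda^4+\Lambda).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
Fix $c\in(0,\frac1{42})$.

\step{1. Upper bounds.}
Let $\theta<\vartheta$, and apply Lemma \ref{lem:settle} b) with $T=0$ and $M=n^{1/3-c}$. Outside an event of probability $\tO(M^{-\theta})$, SGD interpolates with $\Lambda_\infty\le\eta n^{-1/6-c}$, and \eqref{eq:cubic} is $o(1)$. Letting $\theta\uparrow\vartheta$ and $c\downarrow0$ gives the upper bound in \eqref{eq:ldp}. The choice $M=n^{1/2-c}$ and Lemma \ref{lem:lin} give \eqref{eq:ldpkernel} in the same way.

\step{2. Lower bound: reaching the scale.}
Let $\theta>\vartheta$ and $\alpha\ne0$. For each $j$, we have $(K\alpha)_j\ne0$ or $(KA_i\alpha)_j\ne0$ for some $i$. So $e_j$ is a multiple of $A_j\alpha-\alpha$ or of $A_jA_i\alpha-A_i\alpha$, and the vectors $A_\bj\alpha$ with $|\bj|\le2$ span $\RR^m$. By compactness, every matrix $A$ satisfies
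\[
\|A\|\,|\alpha|\le C\max_{|\bj|\le2}|AA_\bj\alpha| .
\]
Consider words of length $\ell$ which consist of such a $\bj$, then a word of length $\ell-2$, then at most two further letters. Since the $A_i$ are invertible, a random word $\bi$ of length $\ell$ satisfies
\[
\EE|A_\bi\alpha|^\theta\ge C^{-1}e^{(\ell-2)\Gamma(\theta)}|\alpha|^\theta\ge3|\alpha|^\theta
\]
for a suitably large fixed $\ell$.

Let $M=n^{1/3+c}$, $J=\lfloor\log^2n\rfloor$ and $Y_j=|\alpha(j\ell)|^\theta$, and let $\tau$ be the first $j$ with $Y_j\ge M^\theta$. Up to time $(\tau\wedge J)\ell$, the path has length $\tO(\eps M)$. By Lemma \ref{lem:lin}, the process $2^{-j}Y_j$ stopped at $\tau\wedge J$ is a submartingale, and $Y_\tau\le CM^\theta$ on $\{\tau\le J\}$. Hence
\[
Y_0\le CM^\theta\,\PP(\tau\le J)+2^{-J}M^\theta .
\]
By \eqref{eq:good}, this gives $\PP(\tau\le J)\ge C^{-1}(M\log n)^{-\theta}$.

\step{3. Lower bound: two possible endings.}
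We exclude the finitely many $\eta$ for which $\mathcal V_3=\{0\}$. For $R$ large, there is then an input $x$ with $|x|\le R$ such that $\chi:=\chi_x$ is not constant on any open subset of $\sL$.

Let $\hat\alpha$ be a unit vector. By Lemma \ref{lem:reach} and the continuity of $\Pi$, the closure of $\{\Pi(T_\bi\exp\hat\alpha)\}$ contains $\Pi(\exp\hat\alpha)S$, which has non-empty interior. By compactness of the sphere, there are $\Delta>0$ and a finite set of words such that, for every $\hat\alpha$, two of the values $\chi(\Pi(T_\bi\exp\hat\alpha))$ differ by at least $4\Delta$.

\step{4. Lower bound: conclusion.}
Condition on a history with $\tau\le J$, and put $T=\tau\ell$, $\rho=\eps|\alpha(T)|$ and $\hat\alpha=\alpha(T)/|\alpha(T)|$. Then $\rho$ is of order $n^{-1/6+c}$, and $\Lambda_T=\tO(\rho)$. Let $g^-=(\delta_{1/\rho}g_T)\exp(-\hat\alpha)$. By Step 3, a word $\bi$ in our finite set satisfies
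\[
\big|\chi(g^-)+\chi(\Pi(T_\bi\exp\hat\alpha))\big|\ge2\Delta .
\]
Fix $j$ and put $\zeta=\|A_\omega\|^j$. By Lemmas \ref{lem:lin} and \ref{lem:settle} b), the following event has conditional probability bounded below independently of $n$: the next samples are $\bi\omega^j$, the path after them has length at most $C\zeta\rho$, and SGD interpolates. Here $C$ does not depend on $j$. On this event, Lemma \ref{lem:lin} gives
\[
\delta_{1/\rho}\,g_\infty=g^-g^+,\qquad g^+=\Pi(T_\bi\exp\hat\alpha)+O(\zeta)+o(1).
\]

Proposition \ref{prop:shadow} at the training inputs gives $\pi(g_t)=\eps\alpha(t)+\tO(\rho^3)$, because $\eps\le\rho^3$. Taking $t=T$ and $t=\infty$ shows that $\pi(g^\pm)=\tO(\rho^2)$. Since $\|g^\pm\|=\tO(1)$, the third levels add up to an error $o(1)$, and
\[
\chi(g^-g^+)=\chi(g^-)+\chi(g^+)+o(1).
\]
For a large fixed $j$ we conclude that $|\chi(g_\infty)|\ge\Delta\rho^3$. As $\sqrt n\rho^3\to\infty$, \eqref{eq:cubic} gives $|f_\infty(x)-\fker(x)|>\delta$. Meanwhile $\sup_t\|K_t-K\|_R=\tO(\rho)\le n^{-1/7}$. Combining this with Step 2, and letting $\theta\downarrow\vartheta$ and $c\downarrow0$, proves the lower bound for both events in the theorem.
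\end{proof}

\appendix
\section{Proof of Theorem \ref{thm:rigid}}\label{app}

\begin{proof}
We first bound the length of the path uniformly over all curricula.

\step{1. Perturbed relaxed projections.}
We claim that there are $\delta,C>0$ with the following property. Let a finite sequence satisfy
\[
r(t+1)=r(t)-\eta\, b_t\,(Ke_{i(t+1)}+E_t),\qquad b_t:=r_{i(t+1)}(t),\qquad|E_t|\le\delta ,
\]
and let $I$ be the set of indices which it uses. Writing $r_I$ for the restriction of $r$ to $I$, we have
\begin{equation}\label{eq:length}
\sum_t|b_t|\le C\min\big(|r_I(0)|,\ \max_t|b_t|\big).
\end{equation}

We use induction on $|I|$, the empty case being trivial. Cut the sequence into consecutive minimal blocks which use all of $I$, followed by a remainder which uses fewer indices. Consider a block starting at time $t_0$, and let $L$ and $\mu$ be the sum and the maximum of $|b_t|$ over it.

Without its last step, the block uses fewer indices. The induction hypothesis therefore gives $L\le C\mu$ and $L\le C|r_I(t_0)|$. Consequently $|r_I(t)|\le C|r_I(t_0)|$ throughout the block. Every index of $I$ is drawn in the block, so
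\[
|r_I(t_0)|\le C(\mu+L)\le C\mu .
\]
Let $Q=r_I\cdot K_I^{-1}r_I$, where $K_I$ is the principal submatrix on $I$. A step with index $i$ changes $Q$ by
\[
-\eta(2-\eta K_{ii})\,b_t^2+O\big(\delta|b_t|\,|r_I(t)|\big).
\]
Over the block, the change is at most $-c\mu^2+C\delta|r_I(t_0)|^2$. For small $\delta$, each block thus reduces $Q$ by a fixed factor. Summing over the blocks and the remainder gives $\sum_t|b_t|\le C|r_I(0)|$. The first block gives $|r_I(0)|\le C\max_t|b_t|$. This proves \eqref{eq:length}.

\step{2. Application to the network.}
We show by induction on $t$ that $\Lambda_t\le C\eta\eps|r(0)|$, with $C$ from \eqref{eq:length}. If this holds at time $t$, then $r(t)=\tO(1)$ and $\Lambda_{t+1}=\tO(\eps)$. By Lemma \ref{lem:lin}, Step 1 applies up to time $t+1$, which closes the induction.

Hence $\sum_t|b_t|=\tO(1)$, and the parameters converge. Since $b_t\to0$ and each index occurs infinitely often, $r(t)\to0$. Summing the increments in Lemma \ref{lem:lin} gives
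\[
f_\infty(x)=f_0(x)+\bk(x)\cdot z+\tO(\eps)
\]
for some $z\in\RR^m$. Evaluating at the training inputs yields $z=-K^{-1}r(0)+\tO(\eps)$, as required.
\end{proof}

\end{document}
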